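# On Local Minimizers and Stationary Points of Merit Functions for Nonsmooth P₀ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawhid and Gowda proved that a local minimizer of the Fischer-Burmeister merit function solves the nonlinear complementarity problem NCP($f$) if $f$ has, at that point, a compact $H$-differential with the row-$\mathbf P_0$-property. We determine the weakest conditions on the $H$-differential alone that give this conclusion. If $f$ is continuous near the point, the $H$-differential need only consist of $\mathbf P_0$-matrices; without continuity, its convex hull must do so. For $\mathbf P_0$-functions, differentiability can be dropped: local minimizers are solutions when $f$ is locally Hölder continuous with exponent greater than $1/2$, and this fails for exponent $1/2$.

For locally Lipschitzian $f$, we show that a limiting stationary point of the merit function is a solution whenever the Bouligand subdifferential of $f$ at that point consists of $\mathbf P_0$-matrices. Moreover, such an $f$ is a $\mathbf P_0$-function exactly when limiting stationary points are solutions for all of its translates in argument and value. Convexified stationarity does not suffice, even for Lipschitzian $\mathbf P$-functions.

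**Keywords:** $H$-differentiability, nonlinear complementarity problem, merit function, $\mathbf P_0$-function, limiting subdifferential

## 1. Introduction

In [24], Tawhid and Gowda applied the $H$-differentials of Gowda and Ravindran [13] to the problem NCP($f$) of finding $x\in R^n$ with
$$x\ge 0,\qquad f(x)\ge 0,\qquad \langle f(x),x\rangle=0 .$$
Let $\Psi$ be the Fischer-Burmeister merit function of this problem. Their Theorem 8 states that if $f$ has a compact $H$-differential at $\bar x$ with the row-$\mathbf P_0$-property, then three conditions are equivalent: $\bar x$ is a local minimizer of $\Psi$; zero lies in the closed convex hull of an associated $H$-differential of $\Psi$; and $\bar x$ solves NCP($f$).

For $C^1$ functions, stationary points of $\Psi$ are solutions if $f$ is monotone [12], a $\mathbf P_0$-function [6], or regular in the sense of [4]. Fischer [8] treated locally Lipschitzian functions that are monotone or whose generalized Jacobian consists of $\mathbf P_0$-matrices. Fischer, Jeyakumar and Luc [9] treated continuous functions by means of approximate Jacobians, and further merit functions were studied under $H$-differentiability in [22, 23]. Limiting subdifferentials were used by Li, Meng and Yang [16] for the D-gap function, under a restricted strong monotonicity condition.

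The $\mathbf P_0$-matrices do not form a convex set, and this leaves a gap in the nonsmooth theory. The optimality condition in [24] involves a convex hull, so its hypothesis has to control convex combinations of matrices. A Lipschitzian $\mathbf P$-function need not satisfy such a hypothesis for any choice of $H$-differential (Example 3). In this paper, we avoid convex hulls by obtaining descent from the Knaster-Kuratowski-Mazurkiewicz (KKM) lemma. We prove the following.

- If $f$ is continuous near $\bar x$ and has an $H$-differential at $\bar x$ consisting of $\mathbf P_0$-matrices, then $\bar x$ is a local minimizer of $\Psi$ if and only if it solves NCP($f$). The same holds for $\mathbf P_0$-functions that are locally Hölder continuous with exponent greater than $1/2$ (Theorem 1, Corollary 1). The exponent is sharp (Example 1).
- If $f$ is Lipschitzian near $\bar x$ and $\partial_Bf(\bar x)$ consists of $\mathbf P_0$-matrices, then $\bar x$ is a limiting stationary point of $\Psi$ if and only if it is a solution. If it is not a solution, then $\Psi$ is one coordinate of a bi-Lipschitz chart around $\bar x$ (Theorem 2). In particular, the theorem of Facchinei and Soares [6] extends to all locally Lipschitzian $\mathbf P_0$-functions.
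- These matrix conditions cannot be weakened (Theorem 3). As a consequence, we characterize locally Lipschitzian $\mathbf P_0$-functions by their merit functions (Corollary 2).

The sufficiency results hold for a class of NCP functions containing those in Examples 5–7 of [24]. The necessity results and the examples concern the Fischer-Burmeister function.

## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms. A box is a product of intervals.

A nonempty set $T$ of matrices is an *$H$-differential* of $f$ at $\bar x$ if every sequence $x^k\to\bar x$ has a subsequence along which
$$f(x^k)-f(\bar x)-A(x^k-\bar x)=o(\|x^k-\bar x\|)$$
for some $A\in T$. This implies $f(x)-f(\bar x)=O(\|x-\bar x\|)$ [24, Section 2]. For real valued functions we regard the elements of $T$ as vectors.

For locally Lipschitzian $f$, the Bouligand subdifferential $\partial_Bf(\bar x)$ is the set of limits of Jacobians $\nabla f(x^k)$ with $x^k\to\bar x$. Its convex hull is the generalized Jacobian $\partial f(\bar x)$ of Clarke [2], which is an $H$-differential [13].

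We call $f$ a *$\mathbf P_0$-function* on a set if, for any two distinct points $u,v$ of the set, there is an index $i$ with $u_i\ne v_i$ and $(u_i-v_i)(f_i(u)-f_i(v))\ge0$. Strict inequality defines *$\mathbf P$-functions*. A matrix defines a $\mathbf P_0$-function ($\mathbf P$-function) exactly when its principal minors are nonnegative (positive). If $A$ is a $\mathbf P_0$-matrix, then $A+\varepsilon I$ is a $\mathbf P$-matrix for all $\varepsilon>0$ [3]. A set of matrices has the *row-$\mathbf P_0$-property* if every matrix whose $i$th row is, for each $i$, the $i$th row of some member of the set is a $\mathbf P_0$-matrix.

For a real valued function $g$, the regular subdifferential $\hat\partial g(x)$ consists of all $w$ with $g(x+d)\ge g(x)+w^Td+o(\|d\|)$. For continuous $g$, the limiting subdifferential $\partial_Lg(\bar x)$ consists of all limits of vectors $w^k\in\hat\partial g(x^k)$ with $x^k\to\bar x$ [20]. We call $\bar x$ a *limiting stationary point* of $g$ if $0\in\partial_Lg(\bar x)$. We also put
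$$\partial^0g(\bar x):=\partial_Lg(\bar x)\cup\big(-\partial_L(-g)(\bar x)\big).$$

An *NCP function* is a function $\phi:R^2\to R$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$.

**Definition 1.** An NCP function $\phi$ is *admissible* if it is locally Lipschitzian and, on the open set $\{\phi\neq0\}$, it is $C^1$ with both partial derivatives positive.

For $|\mu|<1$, the function $a+b-\sqrt{a^2+2\mu ab+b^2}$ of [14] is admissible. Indeed, the radicand equals $(a+\mu b)^2+(1-\mu^2)b^2$, so the partial derivative in $a$ is positive except on the ray $\{a\ge0,\ b=0\}$, and symmetrically for $b$. The case $\mu=0$ is the Fischer-Burmeister function $\phi_F$ [7]. The penalized function $\lambda\phi_F+(1-\lambda)a_+b_+$ of [1], with $0<\lambda<1$, is also admissible.

Throughout, $\phi$ is admissible and
$$\psi:=\tfrac12\phi^2,\qquad \Phi_i(x):=\phi(x_i,f_i(x)),\qquad \Psi(x):=\sum_{i=1}^n\psi(x_i,f_i(x)).$$
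Since $\phi$ is locally Lipschitzian, $\psi$ is $C^1$ on $R^2$ and its gradient vanishes at the zeros of $\phi$. For a given point $\bar x$, we set
$$z_i:=\psi_a(\bar x_i,f_i(\bar x)),\qquad y_i:=\psi_b(\bar x_i,f_i(\bar x)),\qquad J:=\{i:\Phi_i(\bar x)\ne0\}.$$
For $j\in J$, both $z_j$ and $y_j$ are nonzero and have the sign $\sigma_j$ of $\Phi_j(\bar x)$. For $i\notin J$, both vanish. If $\bar x$ is not a solution, then $J\neq\emptyset$ and
$$m:=\min_{j\in J}|z_j|>0. \tag{1}$$

## 3. Pointwise and local P₀-properties

**Definition 2.** We say that $f$ *has the $\mathbf P_0$-property at $\bar x$* if, for every $\varepsilon>0$ and all sufficiently small $d\ne0$, there is an index $i$ with
$$d_i\ne0\quad\text{and}\quad \operatorname{sgn}(d_i)\,[f_i(\bar x+d)-f_i(\bar x)]\ge-\varepsilon\|d\|_1 .$$

A $\mathbf P_0$-function clearly has this property at every point.

**Lemma 1.** *If $f$ has an $H$-differential at $\bar x$ consisting of $\mathbf P_0$-matrices, then $f$ has the $\mathbf P_0$-property at $\bar x$.*

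**Proof:** Suppose the property fails for some $\varepsilon$ along nonzero vectors $d^k\to0$. On a subsequence, $f(\bar x+d^k)-f(\bar x)=Ad^k+o(\|d^k\|)$ for a $\mathbf P_0$-matrix $A$. For each $k$ there is an index $i$ with $d^k_i\ne0$ and $d^k_i(Ad^k)_i\ge0$. For large $k$ this index satisfies the inequality in Definition 2, a contradiction. □

The next lemma is a nonlinear form of the classical fact that a $\mathbf P_0$-matrix $A$ admits a nonzero $d\ge0$ with $Ad\ge0$ (see [3]). We use the KKM lemma [15] in the following form. Suppose closed subsets $C_j$ of a simplex are indexed by its vertices, and each face is covered by the sets belonging to its own vertices. Then the $C_j$ have a common point.

**Lemma 2.** *Let $J$ be a nonempty index set, $s_j\in\{-1,1\}$ for $j\in J$, $r>0$ and $\eta\ge0$. Let $\Delta$ be the simplex with vertices $rs_je_j$, $j\in J$, where the $e_j$ are the unit coordinate vectors, and let $f$ be continuous on $x+\Delta$. Suppose that for each $d\in\Delta$ there is an index $j$ with $d_j\ne0$ and*
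$$s_j[f_j(x+d)-f_j(x)]\ge-\eta. \tag{2}$$
*Then some $d\in\Delta$ satisfies (2) for all $j\in J$.*

**Proof:** The sets $C_j:=\{d\in\Delta:\text{(2) holds}\}$ are closed, and the hypothesis is the covering condition of the KKM lemma. □

For Section 5 we need to pass from Jacobians to the $\mathbf P_0$-property. For differentiable functions this goes back to [11, 18], and for semismooth functions it is proved in [21]. We include a proof without semismoothness. It follows the degree argument of Mas-Colell [17], applied to the normal map [19] of a box.

**Lemma 3.** *Let $g:Q\to R^n$ be locally Lipschitzian on an open box $Q\subseteq R^n$. If $\nabla g(x)$ is a $\mathbf P_0$-matrix for almost every $x\in Q$, then $g$ is a $\mathbf P_0$-function on $Q$.*

**Proof:** Suppose that $u\ne v$ in $Q$ satisfy
$$(u_i-v_i)(g_i(u)-g_i(v))<0\quad\text{for all } i\in S:=\{i:u_i\ne v_i\}. \tag{3}$$
Let $K$ be the closed box with opposite vertices $u$ and $v$. Let $Z$ be a Borel null set outside which $g$ has a $\mathbf P_0$ Jacobian. By Fubini's theorem, for almost every translate of $K$, each face meets $Z$ in a set that is null in the dimension of that face. Since (3) survives small translations, we may assume that $K$ itself has this property.

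We now keep only the variables and components in $S$, so that $K$ is a full-dimensional box in $R^k$, $k=|S|$. Let $\Pi$ be the projection onto $K$, and put
$$N(\xi):=g(\Pi\xi)+\xi-\Pi\xi\qquad(\xi\in R^k).$$
This map is Lipschitzian and differs from the identity by a bounded map. Hence its degree at any given value, on sufficiently large balls, is one.

The hyperplanes containing the facets of $K$ divide $R^k$ into open cells. On a cell, let $\alpha$ be the set of coordinates left unchanged by $\Pi$. There $N_\alpha$ depends only on $\xi_\alpha$, while for $i\notin\alpha$ the component $N_i$ is $\xi_i$ plus a function of $\xi_\alpha$. Therefore, almost everywhere on the cell,
$$\det\nabla N(\xi)=\det[\nabla g(\Pi\xi)]_{\alpha\alpha}\ge0,$$
where the empty determinant is one.

By the area formula [5], the image under $N$ of a measurable set $B$ has measure at most $\int_B|\det\nabla N|$. Thus, for almost every $w$, every point of $N^{-1}(w)$ is a point of differentiability with positive Jacobian determinant. Such a point is isolated in the compact set $N^{-1}(w)$ and has local degree $+1$ [10]. Consequently, almost every $w$ has exactly one preimage.

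Now let $w$ be any vector with $w_i$ strictly between $g_i(u)$ and $g_i(v)$ for each $i\in S$. These vectors form a nonempty open set. By (3),
$$\Pi(u+w-g(u))=u,\qquad \Pi(v+w-g(v))=v.$$
So $u+w-g(u)$ and $v+w-g(v)$ are distinct preimages of $w$, a contradiction. □

**Lemma 4.** *Suppose $f$ is Lipschitzian near $\bar x$ and $\partial_Bf(\bar x)$ consists of $\mathbf P_0$-matrices. Then, for each $\varepsilon>0$, $f+\varepsilon I$ is a $\mathbf P_0$-function on some open box containing $\bar x$.*

**Proof:** The Jacobians of $f$ near $\bar x$ are bounded, and the $\mathbf P$-matrices form an open set containing $\partial_Bf(\bar x)+\varepsilon I$. Hence $\nabla f(x)+\varepsilon I$ is a $\mathbf P$-matrix at every point of differentiability sufficiently close to $\bar x$. Rademacher's theorem and Lemma 3 give the result. □

## 4. Minimizing the merit function under pointwise P₀-conditions

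Our first theorem restricts the growth of only those components $f_i$ for which $\bar x_i\ge0$ and $f_i(\bar x)=0$. Let $E$ be the set of these indices. For small $r>0$, put
$$\omega(r):=\sup\{|f_i(\bar x+d)|:\ i\in E,\ \|d\|_1\le r\},$$
with $\omega:=0$ if $E$ is empty.

**Theorem 1.** *Suppose $f$ is continuous near $\bar x$, has the $\mathbf P_0$-property at $\bar x$, and satisfies*
$$\liminf_{r\downarrow0}\frac{\omega(r)}{\sqrt r}=0. \tag{4}$$
*Then the following are equivalent:*

(a) *$\bar x$ is a local minimizer of $\Psi$.*

(b) $0\in\hat\partial\Psi(\bar x)$.

(c) *$\bar x$ solves NCP($f$).*

*More precisely, if $\bar x$ is not a solution, then, with $m$ as in (1),*
$$\liminf_{d\to0}\frac{\Psi(\bar x+d)-\Psi(\bar x)}{\|d\|_1}\le-m. \tag{5}$$

**Proof:** The implications (c) ⇒ (a) ⇒ (b) are clear, and (5) excludes (b). So it suffices to prove (5).

Fix $\varepsilon\in(0,m)$ and put $M:=1+\|y\|_\infty$. For each $j\in J$, choose a disc around $(\bar x_j,f_j(\bar x))$ on which
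$$\sigma_j\psi_a\ge m-\varepsilon,\qquad 0<\sigma_j\psi_b\le M .$$
For every sufficiently small $r$, Lemma 2 applies at $\bar x$ with $s_j=-\sigma_j$ and $\eta=\varepsilon r$. It gives a vector $d$, supported in $J$, such that $\|d\|_1=r$ and
$$\sigma_jd_j=-|d_j|,\qquad \sigma_j[f_j(\bar x+d)-f_j(\bar x)]\le\varepsilon r\qquad(j\in J).$$
We estimate the terms of $\Psi(\bar x+d)-\Psi(\bar x)$ for small $r$.

*Case (1): $j\in J$.* By continuity, $(\bar x_j+d_j,f_j(\bar x+d))$ lies in the chosen disc. The mean value theorem gives
$$\psi(\bar x_j+d_j,f_j(\bar x+d))-\psi(\bar x_j,f_j(\bar x))\le-(m-\varepsilon)|d_j|+M\varepsilon r .$$

*Case (2): $i\in E$.* Here $d_i=0$ and $\phi(\bar x_i,0)=0$. The $i$th term is therefore at most $\frac12\ell^2\omega(r)^2$, where $\ell$ is a local Lipschitz constant of $\phi$.

*Case (3): $i\notin J\cup E$.* Here $\bar x_i=d_i=0$ and $f_i(\bar x)>0$. Since $f_i(\bar x+d)>0$ as well, the $i$th term is zero.

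Adding these estimates, we obtain
$$\frac{\Psi(\bar x+d)-\Psi(\bar x)}{r}\le-(m-\varepsilon)+nM\varepsilon+\frac{n\ell^2}{2}\,\frac{\omega(r)^2}{r}.$$
Let $r\downarrow0$ along a sequence realizing (4), and then let $\varepsilon\downarrow0$. This proves (5). □

**Corollary 1.** *The conclusions of Theorem 1 hold under each of the following conditions.*

(i) *$f$ is continuous near $\bar x$ and has an $H$-differential at $\bar x$ consisting of $\mathbf P_0$-matrices.*

(ii) *$f$ is a $\mathbf P_0$-function near $\bar x$ and is Hölder continuous there with exponent greater than $1/2$.*

(iii) *$f$ is a continuous $\mathbf P_0$-function near $\bar x$ and $E=\emptyset$.*

**Proof:** Under (i), use Lemma 1 and $\omega(r)=O(r)$. Under (ii) and (iii), the hypotheses of Theorem 1 are immediate. □

**Remark.** The continuity in (i) is automatic if $f$ is $H$-differentiable at all points near $\bar x$. It is not assumed in Theorem 8 of [24]. For completeness, we record what holds without it. The argument is the standard one for $\mathbf P_0$-matrices [6, 8, 24].

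**Proposition 1.** *Let $T$ be an $H$-differential of $f$ at $\bar x$ such that $co\,T$ consists of $\mathbf P_0$-matrices, and put $T_\Psi:=\{z+A^Ty:A\in T\}$. Then $\bar x$ is a local minimizer of $\Psi$ if and only if $0\in\overline{co}\,T_\Psi$, and this holds if and only if $\bar x$ solves NCP($f$).*

**Proof:** Since $\psi$ is $C^1$ and $f(x)-f(\bar x)=O(\|x-\bar x\|)$, the set $T_\Psi$ is an $H$-differential of $\Psi$ at $\bar x$. By [24, Theorem 3], zero belongs to the closed convex hull of any $H$-differential at a local minimizer. Solutions are clearly minimizers.

Suppose $\bar x$ is not a solution, and let $A\in co\,T$. As $A^T$ is a $\mathbf P_0$-matrix, some $j\in J$ satisfies $y_j(A^Ty)_j\ge0$. Hence $|(z+A^Ty)_j|\ge|z_j|\ge m$. This bound does not depend on $A$, so $0\notin\overline{co}\,T_\Psi$. □

The row-$\mathbf P_0$-property implies the hypothesis of Proposition 1 [24, Corollary 1]. Thus the proposition contains Theorem 8 of [24] and needs no compactness.

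## 5. Stationary points under P₀-conditions on the Bouligand subdifferential

We now turn to a notion of stationarity that is preserved under limits.

**Theorem 2.** *Suppose $f$ is Lipschitzian near $\bar x$ and $\partial_Bf(\bar x)$ consists of $\mathbf P_0$-matrices. Then $\partial^0\Psi(\bar x)$ is an $H$-differential of $\Psi$ at $\bar x$, and the following are equivalent:*

(a) *$\bar x$ is a local minimizer of $\Psi$.*

(b) $0\in\partial_L\Psi(\bar x)$.

(c) $0\in\partial^0\Psi(\bar x)$.

(d) *$\bar x$ solves NCP($f$).*

*If $\bar x$ is not a solution, then*
$$\|w\|_\infty\ge m\quad\text{for all } w\in\partial^0\Psi(\bar x), \tag{6}$$
*and $\Psi$ is a component of a bi-Lipschitz homeomorphism from an open neighborhood of $\bar x$ onto an open subset of $R^n$.*

**Proof:** Let $x^k\to\bar x$. The mean value theorem for locally Lipschitzian functions [20, Theorem 10.48] gives
$$\Psi(x^k)-\Psi(\bar x)=(w^k)^T(x^k-\bar x),$$
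with $w^k\in\partial^0\Psi(\xi^k)$ for some $\xi^k$ on the segment joining $\bar x$ and $x^k$. The $w^k$ are bounded, and their cluster points lie in $\partial^0\Psi(\bar x)$. So this set is an $H$-differential.

The implications (d) ⇒ (a) ⇒ (b) ⇒ (c) are clear, and (c) ⇒ (d) will follow from (6). Assume from now on that $\bar x$ is not a solution, and write
$$\Psi=\Lambda+\rho,\qquad \Lambda(x):=z^Tx+y^Tf(x).$$
The $C^1$ function $(a,b)\mapsto\psi(a,b)-z_ia-y_ib$ has zero gradient at $(\bar x_i,f_i(\bar x))$, and $f$ is Lipschitzian near $\bar x$. Hence the Lipschitz constant of $\rho$ on a box around $\bar x$ tends to zero as the box shrinks.

*Step 1: the bound (6).* Fix $\varepsilon>0$ and $\tau\in\{-1,1\}$. By Lemma 4, there is an open box $Q$ containing $\bar x$ on which $f+\varepsilon I$ is a $\mathbf P_0$-function and $\rho$ has Lipschitz constant at most $\varepsilon$ for $\|\cdot\|_1$.

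Let $x\in Q$ and let $r>0$ be small. The hypothesis of Lemma 2 holds at $x$ with $s_j=-\tau\sigma_j$ and $\eta=\varepsilon r$; here $J$ and $\sigma_j$ still refer to $\bar x$. The resulting vector $d$ has $\|d\|_1=r$ and satisfies
$$\tau[\Lambda(x+d)-\Lambda(x)]=-\sum_{j\in J}|z_j||d_j|-\sum_{j\in J}|y_j|\,s_j[f_j(x+d)-f_j(x)]\le-mr+\varepsilon\|y\|_1r .$$
Consequently,
$$\tau\Psi(x+d)-\tau\Psi(x)\le-\big(m-\varepsilon(1+\|y\|_1)\big)r .$$
If $w\in\hat\partial(\tau\Psi)(x)$, the left side is at least $-\|w\|_\infty r+o(r)$. Thus $\|w\|_\infty\ge m-\varepsilon(1+\|y\|_1)$ for all such $w$ and all $x\in Q$. Taking limits as $x\to\bar x$, and then letting $\varepsilon\downarrow0$, we get (6).

*Step 2: an auxiliary chart.* For $j\in J$, put $D_j:=z_j/y_j>0$, and let $\delta:=\frac12\min_{j\in J}D_j$. Define
$$G_j(x):=f_j(x)+D_jx_j\quad(j\in J),\qquad G_i(x):=x_i\quad(i\notin J).$$
Choose an open box $Q$ around $\bar x$ on which $f+\delta I$ is a $\mathbf P_0$-function and each $f_i$ has Lipschitz constant $L$ for $\|\cdot\|_1$. We claim that $G$ is bi-Lipschitz on $Q$.

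Let $u,v\in Q$, $d:=u-v$ and $\eta:=\|G(u)-G(v)\|_\infty$. Consider an index set $\alpha$ containing the complement of $J$, and put $\beta:=\sum_{i\in\alpha}|d_i|$. Suppose $d$ has a nonzero entry outside $\alpha$. Let $u'\in Q$ agree with $v$ on $\alpha$ and with $u$ elsewhere. Applying the $\mathbf P_0$-property of $f+\delta I$ to $u'$ and $v$, we find $j\notin\alpha$ with $d_j\neq0$ and
$$\operatorname{sgn}(d_j)[f_j(u')-f_j(v)]\ge-\delta|d_j|.$$
Since $j\in J$ and $|f_j(u)-f_j(u')|\le L\beta$, it follows that
$$\eta\ge\operatorname{sgn}(d_j)[G_j(u)-G_j(v)]\ge\delta|d_j|-L\beta .$$
Thus $|d_j|\le(\eta+L\beta)/\delta$.

Start with $\alpha$ equal to the complement of $J$, for which $\beta\le n\eta$, and repeatedly adjoin the index $j$ just found. After at most $n$ steps we obtain $\|d\|_1\le C\eta$, where $C$ depends only on $n$, $L$ and $\delta$. This proves the claim.

*Step 3: the chart containing $\Psi$.* We have $\Lambda=\sum_{j\in J}y_jG_j$. Fix $k\in J$. Replacing the component $G_k$ by $\Lambda$ amounts to composing $G$ with an invertible linear map. Replacing $\Lambda$ by $\Psi$ then adds $\rho$ to one component, which preserves the bi-Lipschitz property on a sufficiently small box. The image of this box is open by invariance of domain. □

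**Remarks.** Corollary 3 of [24] assumes either that all of $\partial f(\bar x)$ consists of $\mathbf P_0$-matrices or that $\partial_Bf(\bar x)$ has the row-$\mathbf P_0$-property. Either assumption implies the hypothesis of Theorem 2.

In [24], a point is called *quasi-stationary* when zero belongs to an $H$-differential itself, and the authors note that it is unclear how to obtain such points. Under the hypotheses of Theorem 2, with the $H$-differential $\partial^0\Psi(\bar x)$, quasi-stationarity is equivalent to local minimality and to being a solution.

## 6. Necessity of the P₀-conditions

In the rest of the paper, $\phi=\phi_F$.

**Lemma 5.** *If $A$ is not a $\mathbf P_0$-matrix, there are $a,b\in R^n$, with $(a_i,b_i)\ne(0,0)$ for all $i$, such that the vectors defined by $(z_i,y_i):=\nabla\psi(a_i,b_i)$ satisfy $y\ne0$ and $z+A^Ty=0$.*

**Proof:** Let $\det A_{\alpha\alpha}<0$. Let $D$ be diagonal with entries $t$ on $\alpha$ and $1/t$ elsewhere. Then $\det(A+D)<0$ for small $t>0$, whereas $\det(A+tI)>0$ for large $t$. Hence $A+D$ is singular for some diagonal matrix $D$ with positive diagonal. Choose $y\ne0$ with $(A+D)^Ty=0$, and put $z:=Dy$.

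If $y_i=0$, take $(a_i,b_i)=(1,0)$. For the other indices, note that
$$\nabla\phi(\cos\theta,\sin\theta)=(1-\cos\theta,\ 1-\sin\theta).$$
The ratio of these two components takes every positive value on $(0,\pi/2)$, where $\phi>0$. It also does so on $(\pi/2,2\pi)$, where $\phi<0$. Since $\nabla\psi=\phi\nabla\phi$ is positively homogeneous of degree one, it takes every value whose two components are nonzero and of the same sign. In particular, it takes the value $(z_i,y_i)$. □

**Theorem 3.** *Let $T$ be a nonempty set of $n\times n$ matrices.*

(i) *If $T$ contains a matrix that is not a $\mathbf P_0$-matrix, then there are a polynomial map $f$ and a point $\bar x$ such that $T$ is an $H$-differential of $f$ at $\bar x$, and $\bar x$ is a strict local minimizer of $\Psi$ but not a solution.*

(ii) *If $co\,T$ contains such a matrix, the same conclusion holds with a function $f$ that need not be continuous near $\bar x$.*

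(iii) *Suppose $f$ is Lipschitzian near $\bar x$ and $\partial_Bf(\bar x)$ contains such a matrix. Then, for some $p,q\in R^n$, the point $\bar x-p$ is a limiting stationary point of the merit function of $\tilde f(x):=f(x+p)+q$, but does not solve NCP($\tilde f$).*

**Proof:** We prove (i) and (ii) together. Let $A$ be a convex combination of $A^1,\dots,A^N\in T$ that is not a $\mathbf P_0$-matrix, with $N=1$ in case (i). Take $a,b,y,z$ from Lemma 5. For each $d$, choose $k(d)$ maximizing $y^TA^kd$, so that
$$z^Td+y^TA^{k(d)}d\ge z^Td+y^TAd=0 .$$
For a constant $\kappa>0$, define
$$f(a+d):=b+h(d),\qquad h(d):=A^{k(d)}d+\kappa\|d\|^2y .$$
Since $k(d)$ takes finitely many values, $T$ is an $H$-differential of $f$ at $\bar x:=a$. If $N=1$, then $f$ is polynomial. As $y\ne0$, the point $a$ is not a solution.

The function $\psi$ is $C^2$ near each $(a_i,b_i)$. Hence there is a constant $C$, independent of $\kappa$, such that for all sufficiently small $d$,
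$$\Psi(a+d)-\Psi(a)\ge z^Td+y^Th(d)-C\big(\|d\|^2+\|h(d)\|^2\big).$$
Put $L:=\max_k\|A^k\|$. When $\kappa\|y\|\|d\|\le1$, we have $\|h(d)\|\le(L+1)\|d\|$, and the right side is at least
$$\big[\kappa\|y\|^2-C(1+(L+1)^2)\big]\|d\|^2 .$$
For large $\kappa$, the point $a$ is therefore a strict local minimizer.

For (iii), let $\nabla f(x^k)\to A$, where $x^k\to\bar x$ and $A$ is not a $\mathbf P_0$-matrix. Take $a,b$ from Lemma 5, and put $p:=\bar x-a$ and $q:=b-f(\bar x)$. Then $\tilde f(a)=b$, so $a$ is not a solution. The merit function of $\tilde f$ is differentiable at $x^k-p$, and its gradients there tend to $z+A^Ty=0$. □

Thus, among conditions on an $H$-differential alone, those of Corollary 1(i) and Proposition 1 are the weakest possible for their respective classes of functions. We also obtain a global characterization.

**Corollary 2.** *For a locally Lipschitzian function $f:R^n\to R^n$, the following are equivalent:*

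(a) *$f$ is a $\mathbf P_0$-function.*

(b) *For all $p,q\in R^n$, every limiting stationary point of the Fischer-Burmeister merit function of $x\mapsto f(x+p)+q$ solves the corresponding complementarity problem.*

**Proof:** Assume (a), let $f$ be differentiable at $x$, and let $d\ne0$. Along some sequence $t\downarrow0$, one fixed index $i$ satisfies $d_i\ne0$ and $d_i[f_i(x+td)-f_i(x)]\ge0$. Dividing by $t$ shows that $d_i(\nabla f(x)d)_i\ge0$. So $\nabla f(x)$ is a $\mathbf P_0$-matrix. Since these matrices form a closed set, all Bouligand subdifferentials of $f$ and of its translates consist of $\mathbf P_0$-matrices. Theorem 2 now gives (b).

Conversely, (b) and Theorem 3(iii) imply that every Jacobian of $f$ is a $\mathbf P_0$-matrix. Lemma 3 gives (a). □

The implication (a) ⇒ (b) holds, by the same proof, for every admissible NCP function.

## 7. Examples

Put $\gamma:=3-2\sqrt2$. Then $\psi(t,t)=\gamma t^2$ for $t\ge0$.

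**Example 1.** Condition (4) is sharp. For any $\kappa>0$, let $c:=\kappa^2/4$ and
$$f(x):=\big(x_1,\ \kappa\sqrt{|x_1-c|}\big),\qquad \bar x:=(c,1).$$
This is a $\mathbf P_0$-function: use the first index for points with different first coordinates, and the second index otherwise. It is locally Hölder continuous with exponent $1/2$, and $\omega(r)=\kappa\sqrt r$. The only solution of NCP($f$) is the origin.

For $0\le t\le s$ with $s>0$, we have
$$\phi(s,t)=\frac{2st}{s+t+\sqrt{s^2+t^2}}\ge(2-\sqrt2)t,$$
so $\psi(s,t)\ge\gamma t^2$. Hence, near $\bar x$,
$$\Psi(x)\ge\gamma x_1^2+\gamma\kappa^2|x_1-c|\ge\gamma c^2+\gamma(\kappa^2-2c)|x_1-c|\ge\Psi(\bar x).$$
Thus $\bar x$ is a local minimizer but not a solution. Since $\kappa$ is arbitrary, no bound of the form $\omega(r)\le\kappa\sqrt r$ can replace (4).

**Example 2.** For limiting stationary points, Lipschitz continuity cannot be replaced by differentiability, or by Hölder continuity with any exponent less than one. Fix an integer $N\ge2$. Let $h(t):=t^N\sin(t^{-N-1})$ for $t>0$ and $h(t):=0$ otherwise. Put
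$$g(t):=t+h(t),\qquad f(x):=(x_1,\ g(x_1-1)),\qquad \bar x:=(1,1).$$
Then $f$ is a differentiable $\mathbf P_0$-function. For $0\le s<t\le1$,
$$|h(t)-h(s)|\le C\min\{t^N,\ t^{-2}(t-s)\}\le C(t-s)^{N/(N+2)},$$
with $C$ depending only on $N$. So $f$ is locally Hölder continuous with exponent $N/(N+2)$.

At $x=(1+t,1)$, as $t\downarrow0$,
$$\frac{\partial\Psi}{\partial x_1}=2\gamma(1+t)+\psi_b(1,g(t))\,g'(t),$$
where
$$\psi_b(1,g(t))=t(1+o(1)),\qquad g'(t)=-(N+1)t^{-2}\cos(t^{-N-1})+O(1).$$
This partial derivative is continuous for $t>0$ and changes sign arbitrarily close to zero. It therefore vanishes along some sequence $t_k\downarrow0$. Along that sequence, $\partial\Psi/\partial x_2=\psi_a(1,g(t_k))\to0$. Hence $0\in\partial_L\Psi(\bar x)$, although $\Psi(\bar x)=\gamma>0$.

**Example 3.** We construct a Lipschitzian $\mathbf P$-function with a nonsolution at which $0\in\overline{co}\,S$ for *every* $H$-differential $S$ of $\Psi$. Let
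$$\bar x:=(3+2\sqrt2,\ -3+2\sqrt2),\qquad M(s):=\begin{pmatrix}1&4s_+\\ 4(-s)_+&1\end{pmatrix}\quad(|s|\le1).$$
Define $r_0$ by $\log\log(1/r_0)=2\pi$. Put $\theta(r):=\sin\log\log(1/r)$ for $0<r\le r_0$, and $\theta(r):=0$ otherwise. Set
$$f(\bar x+d):=\bar x+M(\theta(\|d\|))\,d .$$

Since $r|\theta'(r)|\le e^{-2\pi}$, the Jacobian of $f$ differs almost everywhere from $M(\theta(\|d\|))$ by at most $4e^{-2\pi}<0.01$ in each entry. Thus $f$ is Lipschitzian. Moreover, $\nabla f-\frac12I$ has diagonal entries at least $0.49$ and determinant at least $0.49^2-4.01\cdot0.01>0$. By Lemma 3, $f-\frac12I$ is a $\mathbf P_0$-function, so $f$ is a $\mathbf P$-function. The compact set $\{M(s):|s|\le1\}$ of $\mathbf P$-matrices is an $H$-differential of $f$ at $\bar x$.

Direct calculation gives $y=z=(1,-1)$, so $\bar x$ is not a solution, and
$$z+M(1)^Ty=(2,2),\qquad z+M(-1)^Ty=-(2,2).$$
The function $\theta$ takes both values $\pm1$ arbitrarily close to zero. Hence, for every unit vector $d$, the quotient $[\Psi(\bar x+td)-\Psi(\bar x)]/t$ has both $2(d_1+d_2)$ and $-2(d_1+d_2)$ as cluster values when $t\downarrow0$.

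It follows that every $H-$differential $S$ of $\Psi$ at $\bar x$ contains, for each $d$, a vector $w$ with $w^Td\ge0$. By separation, $0\in\overline{co}\,S$. In particular, $0\in\partial\Psi(\bar x)$.

In view of Proposition 1, no $H$-differential of $f$ at $\bar x$ has a convex hull consisting of $\mathbf P_0$-matrices. So neither Theorem 8 of [24] nor the $\mathbf P_0$ criterion of [8] applies here. Theorems 1 and 2 do apply. They show that $\bar x$ is not a local minimizer and that every $w\in\partial^0\Psi(\bar x)$ has $\|w\|_\infty\ge1$.

**Remark.** Clarke stationarity is insufficient even for piecewise affine $\mathbf P$-functions. With the same $\bar x$, take
$$f(\bar x+d):=\bar x+d+4\big(\max\{0,\min\{d_1,d_2\}\},\ \min\{0,\max\{d_1,d_2\}\}\big).$$
Its Jacobians are $I$, $\operatorname{diag}(5,1)$, $\operatorname{diag}(1,5)$ and $M(\pm1)$, so it is a $\mathbf P$-function by the argument above. Both $(2,2)$ and $-(2,2)$ are limits of gradients of $\Psi$ at $\bar x$. Hence $0\in\partial\Psi(\bar x)$.

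## Concluding remarks

For functions continuous near the point under consideration, the compactness and row-$\mathbf P_0$ assumptions of [24] can be replaced, as far as local minimizers are concerned, by the $\mathbf P_0$-property of the individual matrices. For $\mathbf P_0$-functions, local minimizers are solutions above the Hölder exponent $1/2$, and limiting stationary points are solutions in the locally Lipschitzian case. Both thresholds are sharp. Under these weaker hypotheses, the convexified stationarity condition of [24] cannot be retained.

The distinction matters for algorithms. For example, let $f$ be a locally Lipschitzian $\mathbf P_0$-function, and let $x^{k+1}$ be a global minimizer of $\Psi(x)+\frac12\|x-x^k\|^2$. Then $x^k-x^{k+1}$ belongs to $\hat\partial\Psi(x^{k+1})$, and it tends to zero because $\Psi\ge0$. By Theorem 2, every accumulation point solves NCP($f$). A guarantee of Clarke stationarity alone would not give this conclusion.
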